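# Existence and Dimension of Highly Robust Solutions in Multi-Objective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A highly robust solution of an uncertain multi-objective problem is efficient in every scenario. Such solutions are regarded as rare, and this paper determines how rare they are. Consider unconstrained problems in $n$ variables whose objectives have linear parts varying in given bounded sets, and let $\ell_S$ be the dimension of the uncertainty of a group $S$ of objectives. We prove that highly robust solutions exist for a nonempty open set of convex problems if and only if $|S|\ge 1+n\ell_S/(\ell_S+1)$ for some $S$. If this condition fails, almost every linear perturbation of any smooth problem, convex or not, has no such solution, however small the uncertainty is. If it holds, we find the largest generic dimension of the solution set. The dimension bound extends to nonlinear uncertainty and to constrained, piecewise smooth problems. For smooth convex problems in infinite-dimensional Banach spaces, high robustness is generically equivalent to optimality for a single weighted sum in all scenarios. For objectives that are only continuously differentiable the threshold is different, and we determine it as well.

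## 1 Introduction

Decision problems in engineering and finance often combine several conflicting goals with inexact data. Robust optimization models the data by a set of scenarios [3], and with several objectives this leads to a variety of solution concepts [13]. One of the most demanding is high robustness, which asks for a decision that is efficient whichever scenario occurs.

The concept goes back to the necessarily efficient solutions of Bitran [4], and Ide and Schöbel [13] gave it its general form. For linear problems, Dranichak and Wiecek [5] studied the solution set, and Hladík [12] showed that testing a given point is co-NP-complete. For convex problems, Goberna et al. [8] derived sufficient conditions for existence from estimates of a radius of robustness.

Our starting point is the work of Rahimi and Soleimani-damaneh [16] on nonsmooth problems in Banach spaces, where each objective receives its own uncertain linear term. They related high robustness to worst-case robustness and to proper and isolated efficiency, and they obtained optimality conditions. Their multiplier rule must be solvable at the same point for every scenario, which raises the question of when such a point can exist.

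It is commonly remarked that solutions of this kind are unlikely to exist; see, for example, [10]. Two extreme cases are understood for smooth unconstrained problems with $p$ objectives and $n$ variables. Without uncertainty, the efficient set typically has dimension $\min\{p-1,n\}$; see Smale [18] and, for generic linear perturbations, Hamada et al. [11]. If every coefficient is uncertain, the gradients must positively span the space, so $p\ge n+1$; see [16, Section 5.1] and the related results in [7, 20]. To our knowledge, neither an existence threshold nor a dimension formula was known between these extremes.

We show that both are given by one integer,

$$
\delta(\mathcal U)=\max_{\emptyset\ne S\subseteq\{1,\dots,p\}}\big\{n-(\ell_S+1)(n+1-|S|)_+\big\},\tag{1}
$$

where $\ell_S$ counts the independent directions in which the objectives in $S$ are uncertain. Generically there is no highly robust solution if $\delta(\mathcal U)<0$. Otherwise the solution set generically has dimension at most $\delta(\mathcal U)$, and this value is attained stably (Theorem 4). For instance, with 100 variables, a single uncertain coefficient common to all objectives already requires 51 objectives.

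The key step shows that $\ell$ uncertain directions force $\ell+1$ linearly independent weight vectors. Its proof uses Rado's theorem [15] and adapts the matching argument behind Tarsi's lemma on minimal unsatisfiable formulas [1]. Each weight vector then imposes $n$ equations while supplying only $|S|-1$ parameters. Dimension counts of a similar kind govern the existence of voting cores [17].

Section 2 fixes the setting. Section 3 studies the weights of highly robust solutions. Section 4 contains the existence and dimension theorems, and Section 5 treats ellipsoidal, ball, and polyhedral uncertainty.

## 2 Preliminaries

Let $X$ be a real Banach space with dual $X^*$. We identify $\mathbb R^n$ with its dual and write $P_W$ for the orthogonal projection onto a subspace $W$. Put $t_+=\max\{t,0\}$ and $I=\{1,\dots,p\}$, where $p\ge2$. The unit simplex and the unit sphere of $\mathbb R^p$ are $\Delta$ and $\mathbb S$. Their elements supported in $S\subseteq I$ form $\Delta_S$ and $\mathbb S_S$. A function is $C^{1,1}$ if it has a locally Lipschitz Fréchet derivative. "Almost every" refers to Lebesgue measure.

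Let $\Omega\subseteq X$ be the feasible set, let $\mathcal U=\prod_{i\in I}\mathcal U_i$ be a nonempty set of scenarios, and let $f_i:X\times\mathcal U_i\to\mathbb R$. For a perturbation $c\in(X^*)^p$ of the nominal data, put $f_i^c(x,u_i)=f_i(x,u_i)-\langle c_i,x\rangle$ and consider

$$
(P_u^c):\qquad \min\ \big(f_1^c(x,u_1),\dots,f_p^c(x,u_p)\big)\quad\text{s.t.}\quad x\in\Omega .
$$

A feasible point is *weakly efficient* if no feasible point is strictly better in every objective. It is *strictly efficient* if no other feasible point is at least as good in every objective.

**Definition 1** ([13, 16])**.** A point is a *highly robust* weakly (strictly) efficient solution if it is weakly (strictly) efficient for $(P_u^c)$ for every $u\in\mathcal U$. We denote by $H(c)$ the set of points that are locally weakly efficient in every scenario. The neighbourhood may depend on the scenario.

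For convex problems, local weak efficiency is global and is equivalent to minimizing a weighted sum with weights in $\Delta$. If the objectives are strictly convex, it is also equivalent to strict efficiency.

The uncertainty is *linear* if $\mathcal U_i\subseteq X^*$ and $f_i(x,u_i)=f_i(x)-\langle u_i,x\rangle$. This is the model of [16]. In this case we write $f=(f_1,\dots,f_p)$ for the nominal map and set

$$
L_S=\sum_{i\in S}\operatorname{span}(\mathcal U_i-\mathcal U_i),\qquad \ell_S=\dim L_S .
$$

For integers $m,\ell\ge0$ and $s\ge1$, define $d(m,s,\ell)=m-(\ell+1)(m+1-s)_+$. Then

$$
d(m,s,\ell)\ge0\iff s\ge1+\frac{m\ell}{\ell+1}.\tag{2}
$$

We use Gordan's alternative: for $z_i\in X^*$, $i\in S$, there is $\lambda\in\Delta_S$ with $\sum\lambda_iz_i=0$ if and only if no $h\in X$ satisfies $\langle z_i,h\rangle<0$ for all $i\in S$. We also need three known results.

**Lemma 1** (Rado [15])**.** *Let $(A_i)_{i\in S}$ be a finite family of subsets of a vector space. One can choose linearly independent vectors $a_i\in A_i$ if and only if $\dim\operatorname{span}\bigcup_{i\in R}A_i\ge|R|$ for every $R\subseteq S$.*

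Call a set *$e$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^e$. Such a set has Hausdorff dimension at most $e$. The second assertion below is the coarea inequality [6, 2.10.25] applied to a projection.

**Lemma 2.** *Let $Z\subseteq\mathbb R^a\times\mathbb R^b$ be $(b+d)$-rectifiable, and put $Z_c=\{x:(x,c)\in Z\}$. If $d<0$, then $Z_c$ is empty for almost every $c$. If $d\ge0$, then $Z_c$ has $\sigma$-finite $d$-dimensional Hausdorff measure for almost every $c$.*

**Lemma 3** (Azagra and Mudarra [2, Theorem 1.10])**.** *Let $C\subseteq\mathbb R^n$ be compact, let $\varphi:C\to\mathbb R$, and let $G:C\to\mathbb R^n$ be continuous. Suppose that $\varphi(x)-\varphi(y)\ge\langle G(y),x-y\rangle$ on $C$, with equality only if $G(x)=G(y)$. Then $\varphi$ has a convex $C^1$ extension to $\mathbb R^n$ whose gradient equals $G$ on $C$.*

## 3 Highly Robust Solutions and Their Weights

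As a motivation, consider the portfolio problem

$$
\min\ (-r^Tx,\ x^TVx)\quad\text{s.t.}\quad x\ge0,\ \ \textstyle\sum_jx_j=1,\tag{3}
$$

with uncertain return vector $r$ and covariance matrix $V$. A highly robust portfolio must balance return against risk in every scenario, and only the ratio of the two weights can adapt to the data. One expects a single ratio to absorb only one direction of uncertainty. The next theorem proves the general form of this principle, with no convexity or topology on the scenario sets.

Let $K_i$, $i\in I$, be nonempty subsets of a real vector space $Y$, and let $\Theta$ be either $\Delta$ or $\mathbb S$. A *weight* of a selection $(z_i)\in\prod_{i\in S}K_i$ is a vector $\lambda\in\Theta_S$ with $\sum\lambda_iz_i=0$. Call a nonempty set $S$ *dependent* if every such selection has a weight.

**Theorem 1.** *Let $S$ be an inclusion-minimal dependent set. Let $\Lambda\subseteq\mathbb R^S$ be the span of all weights of all its selections, and let $L=\sum_{i\in S}\operatorname{span}(K_i-K_i)$. Then*

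$$
\dim\operatorname{span}\bigcup_{i\in S}K_i\le|S|-1\qquad\text{and}\qquad\dim\Lambda\ge\dim L+1 .
$$

*Proof.* Let $[e_i]$ be the class of the $i$-th unit vector in $\mathbb R^S/\Lambda$. In $(\mathbb R^S/\Lambda)\times Y$, define

$$
A_i=\{([e_i],z):z\in K_i\},\qquad W_R=\operatorname{span}\bigcup_{i\in R}A_i\quad(R\subseteq S).
$$

If $\lambda$ is a weight of $(z_i)_{i\in S}$, then $\lambda\in\Lambda$, and hence

$$
\sum_{i\in S}\lambda_i([e_i],z_i)=0.\tag{4}
$$

So the sets $A_i$ have no linearly independent selection. Choose $R\subseteq S$ maximizing $|R|-\dim W_R$. By Lemma 1 the maximum is positive. In particular, $R\ne\emptyset$ and $W_R$ is finite-dimensional.

Suppose that $R\ne S$. Maximality gives $\dim(W_{R\cup R'}/W_R)\ge|R'|$ for every $R'\subseteq S\setminus R$. By Lemma 1 there are $z_i\in K_i$, $i\in S\setminus R$, such that the vectors $([e_i],z_i)$ are independent modulo $W_R$. Complete an arbitrary selection on $R$ by these elements, and let $\lambda$ be a weight of the result. Reading (4) modulo $W_R$ shows that $\lambda$ vanishes outside $R$. Thus $R$ is dependent, contrary to the minimality of $S$.

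Therefore $R=S$ and $\dim W_S\le|S|-1$. Projecting $W_S$ to $Y$ gives the first inequality. The projection of $W_S$ to $\mathbb R^S/\Lambda$ is onto, and its kernel contains $\{0\}\times L$. Hence

$$
|S|-\dim\Lambda+\dim L\le\dim W_S\le|S|-1,
$$

which is the second inequality. ∎

As a first consequence, high robustness in a Banach space can be decided in a space of dimension less than $p$.

**Corollary 1.** *Let $\Omega=X$, let every $f_i(\cdot,u_i)$ be convex and differentiable at $\bar x$, and put $K_i=\{\nabla_xf_i^c(\bar x,u_i):u_i\in\mathcal U_i\}$. Then $\bar x\in H(c)$ if and only if there is a nonempty $S\subseteq I$ such that*

1. *$W=\operatorname{span}\bigcup_{i\in S}K_i$ has dimension less than $|S|$;*
2. *the cones $\{h\in W^*:\langle z,h\rangle\ge0\ \ \forall z\in K_i\}$, $i\in S$, cover $W^*$.*

*Proof.* Take $\Theta=\Delta$. By convexity, $\bar x\in H(c)$ if and only if some subset of $I$ is dependent. A minimal dependent set satisfies condition 1 by Theorem 1. When $W$ is finite-dimensional, every element of $W^*$ is evaluation at a point of $X$. Gordan's alternative then shows that $S$ is dependent exactly when condition 2 holds. ∎

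**Example 1.** In (3), let $r$ range over a set with nonempty interior, independently of $V$. Apply Theorem 1 to the derivatives along the smallest face containing a highly robust portfolio. If a minimal dependent set contains the return objective, this face has dimension at most one. Hence the portfolio either holds at most two assets or minimizes the variance on its face for every $V$.

## 4 Existence and Dimension of Highly Robust Solutions

We first prove an upper bound for general problems and then show that it is attained. Up to and including Theorem 5, $X=\mathbb R^n$.

**Definition 2.** A *smooth piece* is a $C^2$ submanifold $M$ of $\mathbb R^n$, contained in $\Omega$, on which every $f_i(\cdot,u_i)$ is $C^{1,1}$. Write $D_M$ for the differential along $M$. For $x\in M$, put

$$
\ell_S(x)=\dim\operatorname{span}\{D_Mf_i(x,u_i)-D_Mf_i(x,u_i'):\ i\in S,\ u_i,u_i'\in\mathcal U_i\}.
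$$

Let $\Sigma_M(c)$ be the set of $x\in M$ at which the differentials $D_Mf_i^c(x,u_i)$, $i\in I$, are linearly dependent for every $u\in\mathcal U$.

Independent differentials have a common descent direction. Therefore

$$
H(c)\cap M\subseteq\Sigma_M(c).\tag{5}
$$

**Theorem 2.** *Let $M$ be a smooth piece of dimension $m$. For almost every $c\in\mathbb R^{pn}$, the set $\Sigma_M(c)$ is a union of sets $\Sigma_{S,\ell}(c)$, indexed by $\emptyset\ne S\subseteq I$ and $0\le\ell<|S|$, such that:*

1. *$\ell_S(x)=\ell$ on $\Sigma_{S,\ell}(c)$;*
2. *$\Sigma_{S,\ell}(c)$ is empty if $d(m,|S|,\ell)<0$, and otherwise has Hausdorff dimension at most $d(m,|S|,\ell)$.*

*Proof.* The continuous one-forms on $M$ form a separable metrizable space under locally uniform convergence. Choose countable sets $\mathcal U_i^0\subseteq\mathcal U_i$ whose forms $D_Mf_i(\cdot,u_i)$ are dense among those given by $\mathcal U_i$, and put $\mathcal U^0=\prod\mathcal U_i^0$. Finite-dimensional subspaces are closed, so replacing $\mathcal U$ by $\mathcal U^0$ changes none of the numbers $\ell_S(x)$.

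Fix $S$ and $\ell$, and write $s=|S|$ and $\rho=\ell+1$. Let $Z$ be the set of pairs $(x,c)\in M\times\mathbb R^{pn}$ for which there are $u^1,\dots,u^\rho\in\mathcal U^0$ and linearly independent $\lambda^1,\dots,\lambda^\rho\in\mathbb S_S$ with

$$
\sum_{i\in S}\lambda_i^a\,D_Mf_i^c(x,u_i^a)=0,\qquad a=1,\dots,\rho.\tag{6}
$$

Define $\Sigma_{S,\ell}(c)=\{x\in\Sigma_M(c):\ell_S(x)=\ell,\ (x,c)\in Z\}$. These sets cover $\Sigma_M(c)$, by Theorem 1 with $\Theta=\mathbb S$ and $K_i=\{D_Mf_i^c(x,u_i):u_i\in\mathcal U_i^0\}$.

If $s\ge m+1$, then $d(m,s,\ell)=m$ and there is nothing more to prove. Let $s\le m$. Fix one of the countably many tuples $(u^a)$ and one of countably many $C^2$ parametrizations $x=\phi(t)$ covering $M$. Regard $c$ as a $p\times n$ matrix, and let $A$ be the $\rho\times p$ matrix with rows $\lambda^a$. Then (6) reads

$$
A\,c\,D\phi(t)=B(t,A),
$$

where $B$ is locally Lipschitz. The pairs $(t,A)$ range over a manifold of dimension $m+\rho(s-1)$.

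Near any such pair, add constant rows to $A$ and constant columns to $D\phi(t)$ to obtain invertible square matrices $\widehat A$ and $\widehat J$. The equation prescribes the upper left $\rho\times m$ block of $\widehat Ac\widehat J$. Thus $(x,c)$ is a locally Lipschitz function of $(t,A)$ and of the other $pn-\rho m$ entries of $\widehat Ac\widehat J$. It follows that $Z$ is $e$-rectifiable with

$$
e=m+\rho(s-1)+pn-\rho m=pn+d(m,s,\ell).
$$

Lemma 2 completes the proof. ∎

Combining Theorem 2 with (2) and (5) gives a necessary condition that requires no constraint qualification.

**Corollary 2.** *Let $\Omega$ be the union of a countable family of smooth pieces. For almost every $c$, whenever $x\in H(c)$ lies on an $m$-dimensional piece of the family, some nonempty $S\subseteq I$ satisfies*

$$
|S|\ge1+\frac{m\,\ell_S(x)}{\ell_S(x)+1}.
$$

*In particular, if $\ell_{\{i\}}(x)\ge1$ for every $i$, then $m\le2p-2$.*

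**Remark 1.** Under linear uncertainty, such a family exists whenever $\Omega$ and the $f_i$ are semi-algebraic, by $C^2$ cell decomposition [19]. This covers the robust feasible sets $\{x:g_j(x,v_j)\le0\ \ \forall v_j\in\mathcal V_j,\ \forall j\}$ of [16] with semi-algebraic $g_j$ and $\mathcal V_j$. Faces and kinks can carry highly robust solutions, and Corollary 2 limits their dimension independently of $n$.

We now turn to existence.

**Theorem 3.** *Let $\Omega=\mathbb R^n$, let the uncertainty be linear and bounded, and let $S\neq\emptyset$ satisfy $d:=d(n,|S|,\ell_S)\ge0$. There is a nonzero polynomial $Q$ on $p$-tuples of symmetric $n\times n$ matrices with the following property. Suppose that the $f_i$ are convex, are $C^2$ near a point $x_0$, and satisfy $Q(\nabla^2f_1(x_0),\dots,\nabla^2f_p(x_0))\ne0$. Then there is $c^0$ such that:*

1. *for every $c$ near $c^0$, the set $H(c)$ contains a nonempty $d$-dimensional $C^1$ manifold near $x_0$;*
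2. *there is $\varepsilon>0$ such that $H(c^0)$ stays nonempty when the $f_i$ are replaced by any convex functions $\tilde f_i:\mathbb R^n\to\mathbb R$ with $|\tilde f_i(x)-f_i(x)|\le\varepsilon$ for $\|x-x_0\|\le2$.*

*Proof.* Translating $\mathcal U_i$ only shifts $c_i$, so assume that $0\in\mathcal U_i$ and that $\|u_i\|\le r$ on $\mathcal U_i$. If $|S|>n+1$, pass to a subset with $n+1$ elements, for which $d$ is still $n$. Write

$$
s=|S|,\qquad L=L_S,\qquad\ell=\ell_S,\qquad\kappa=n+1-s.
$$

Then $(\ell+1)\kappa\le n$. Moreover $\ell\le s-1$. This is clear if $\kappa=0$, and otherwise $\ell\le\ell\kappa\le n-\kappa=s-1$.

Choose a subspace $W\supseteq L$ of dimension $s-1$, so that $\dim W^\perp=\kappa$, and put $W'=W\cap L^\perp$. Let $a_i$, $i\in S$, be the vertices of a simplex in $W$ centred at the origin and so large that

$$
\max_{i\in S}\langle a_i,h\rangle\ge(r+2)\|h\|\qquad(h\in W).\tag{7}
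$$

*Step 1: finitely many equations that serve all scenarios.* For $z=(z_i)_{i\in S}$ in $(\mathbb R^n)^S$, consider the linear map $\lambda\mapsto P_{W'}\sum\lambda_iz_i$ from $\mathbb R^S$ to $W'$. It is onto at $z=a$. On a neighbourhood $\mathcal N$ of $a$, its kernel therefore has a smooth basis $\lambda^0(z),\dots,\lambda^\ell(z)$. We may assume $\|z_i-a_i\|<1$ on $\mathcal N$. Define

$$
\Psi(z)=\Big(P_{W^\perp}\sum_{i\in S}\lambda_i^b(z)z_i\Big)_{b=0}^{\ell}\in(W^\perp)^{\ell+1}.
$$

Let $z\in\mathcal N$ satisfy $\Psi(z)=0$, and let $u\in\mathcal U$. The vectors $P_Wz_i-u_i$, $i\in S$, lie in $W$ and are within $r+1$ of $a_i$. By (7) and Gordan's alternative, some $\lambda\in\Delta_S$ satisfies

$$
P_W\sum\lambda_iz_i=\sum\lambda_iu_i\in L.
$$

Hence $\lambda$ belongs to the kernel above, and $\Psi(z)=0$ gives $P_{W^\perp}\sum\lambda_iz_i=0$. Thus $\sum\lambda_i(z_i-u_i)=0$. For any convex objectives differentiable at $x$, this proves

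$$
\psi(x,c):=\Psi\big((\nabla f_i(x)-c_i)_{i\in S}\big)=0\quad\Longrightarrow\quad x\in H(c).\tag{8}
$$

*Step 2: the equations are regular.* Put $c_i^0=\nabla f_i(x_0)-a_i$ for $i\in S$, and $c_i^0=0$ otherwise. Since $P_{W^\perp}a_i=0$, we have $\psi(x_0,c^0)=0$, and the derivative $T=D_x\psi(x_0,c^0)$ is

$$
Th=(P_{W^\perp}B_bh)_{b=0}^\ell,\qquad B_b=\sum_{i\in S}\lambda_i^b(a)\nabla^2f_i(x_0).
$$

Let $Q=\det(TT^*)$, viewed as a polynomial in the Hessians, with $Q=1$ if $\kappa=0$.

To see that $Q\not\equiv0$, note that the $\lambda^b(a)$ are independent, so the $B_b$ can be arbitrary symmetric matrices. Take an orthonormal basis $v_1,\dots,v_n$ whose first $\kappa$ vectors span $W^\perp$. Let $B_0$ be the identity. For $1\le b\le\ell$, let $B_b$ interchange $v_j$ and $v_{b\kappa+j}$ for $1\le j\le\kappa$ and fix the other basis vectors. This is possible because $(\ell+1)\kappa\le n$. The $B_b$ map $W^\perp$ isometrically onto mutually orthogonal subspaces. So $T^*:(w_b)\mapsto\sum B_bw_b$ is injective and $Q\ne0$.

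Whenever $Q\ne0$, the map $T$ is onto. By the implicit function theorem, for $c$ near $c^0$ the zeros of $\psi(\cdot,c)$ near $x_0$ form a nonempty $C^1$ manifold of dimension $n-(\ell+1)\kappa=d$. With (8), this proves assertion 1.

*Step 3: nonsmooth perturbations.* Let $Y=(\ker T)^\perp$ and $T_0=T|_Y$, which is invertible. For small $\eta\in(0,1)$, the ball $D=\{y\in Y:\|y\|\le\eta\}$ satisfies

$$
\|y-T_0^{-1}\psi(x_0+y,c^0)\|\le\eta/2\qquad(y\in D).
$$

Suppose first that the $\tilde f_i$ are smooth, convex, and within $2\varepsilon$ of $f_i$ on the stated ball. For $x\in x_0+D$, unit vectors $h$, and small $t>0$, convexity gives

$$
\langle\nabla\tilde f_i(x),h\rangle\le\frac{f_i(x+th)-f_i(x)+4\varepsilon}{t}\le\langle\nabla f_i(x),h\rangle+Ct+\frac{4\varepsilon}t,
$$

where $C$ does not depend on $\tilde f$. Taking $t=\sqrt\varepsilon$ shows that the gradients differ by $O(\sqrt\varepsilon)$ on $x_0+D$. For small $\varepsilon$, the corresponding map $\tilde\psi$ is therefore defined there, and $y\mapsto y-T_0^{-1}\tilde\psi(x_0+y,c^0)$ maps $D$ into itself. Brouwer's theorem and (8) give a highly robust weakly efficient solution in $x_0+D$.

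For general $\tilde f_i$, apply this to a sequence of mollifications, and take a cluster point of the resulting solutions. The mollifications converge locally uniformly. If the cluster point could be strictly improved in all objectives in some scenario, the same would hold for one of the approximating solutions. This is impossible, which proves assertion 2. ∎

We can now state the main result. Let $\mathcal C$ be the space of maps $f:\mathbb R^n\to\mathbb R^p$ with convex, possibly nonsmooth, components. It is completely metrizable under locally uniform convergence. Let $\mathcal E\subseteq\mathcal C$ consist of the maps whose problem with $c=0$ has a highly robust weakly efficient solution.

**Theorem 4.** *Let $\Omega=\mathbb R^n$, let the uncertainty be linear and bounded, and let $\delta=\delta(\mathcal U)$ be given by (1). The following are equivalent:*

- *(a) some nonempty $S\subseteq I$ satisfies $|S|\ge1+n\ell_S/(\ell_S+1)$, that is, $\delta\ge0$;*
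- *(b) for some $C^{1,1}$ map $f$, not necessarily convex, the set $\{c:H(c)\ne\emptyset\}$ is not null;*
- *(c) $\mathcal E$ has nonempty interior in $\mathcal C$;*
- *(d) $\mathcal E$ is not meagre in $\mathcal C$.*

*If these conditions hold, then for every $C^{1,1}$ map $f$ and almost every $c$, the set $H(c)$ has Hausdorff dimension at most $\delta$. For almost every strongly convex quadratic $f$, the dimension equals $\delta$ for almost every $c$ in a nonempty open set, and all these solutions are highly robust strictly efficient.*

*Proof.* Theorem 2 with $M=\mathbb R^n$, together with (5), gives the upper bound and (b)⇒(a).

Assume (a), and apply Theorem 3 to a set $S$ attaining the maximum in (1). Almost every tuple of positive definite matrices satisfies $Q\ne0$. Assertion 1 of that theorem gives (b) and the equality of dimensions, and strict convexity gives strict efficiency. Assertion 2 gives (c). Baire's theorem gives (c)⇒(d).

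Finally, suppose that (a) fails. Every $f\in\mathcal C$ is a limit of smooth convex maps. Since (b) fails, each of these has arbitrarily small linear perturbations outside $\mathcal E$. Thus $\mathcal E$ has empty interior. The maps having a highly robust weakly efficient solution of norm at most $j$ form a closed set, by the cluster point argument of Step 3. Hence $\mathcal E$ is a countable union of closed nowhere dense sets, and (d) fails. ∎

**Example 2.** Let $n=p=2$ and $\mathcal U_1=\mathcal U_2=[-1,1]\times\{0\}$, so that $\delta=0$. Take

$$
f_1(x)=x_1^2+x_1x_2+x_2^2+5x_1,\qquad f_2(x)=x_1^2-x_1x_2+x_2^2-5x_1 .
$$

Condition 1 of Corollary 1 forces $x_1+2x_2=c_{12}$ and $-x_1+2x_2=c_{22}$. For small $c$, the derivatives in $x_1$ at this point have opposite signs in all scenarios. Hence

$$
H(c)=\Big\{\Big(\frac{c_{12}-c_{22}}2,\ \frac{c_{12}+c_{22}}4\Big)\Big\}.
$$

With three variables and the same single uncertain coefficient, $\delta=-1$. Every smooth bi-objective problem then has $H(c)=\emptyset$ for almost every $c$.

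**Remark 2.** Each nonnegative bound in Theorem 2 is also realized on every face $F$ of positive dimension of a polyhedron $\Omega$, under bounded linear uncertainty. Apply Theorem 3 in the affine hull of $F$, at a relative interior point of $F$. Along the resulting manifold, the vectors $w=\sum\lambda_i(\nabla f_i(x)-c_i-u_i)$ are bounded and orthogonal to $F$. The normal cone $N$ of $\Omega$ is constant there and spans the orthogonal complement of $F$. For $v$ in the relative interior of $N$ and large $t$, all vectors $tv-w$ lie in $N$. After each $c_i$ is replaced by $c_i+tv$, the points of the manifold are therefore highly robust on all of $\Omega$.

The Lipschitz continuity of the derivatives in Theorem 4 cannot be dropped, even for strongly convex objectives. Without it, the threshold no longer involves $n$.

**Theorem 5.** *Let $\Omega=\mathbb R^n$ and let the uncertainty be linear and bounded. There is a $C^1$ map $f$ with $H(c)\ne\emptyset$ for all $c$ in a nonempty open set if and only if $\ell_S<|S|$ for some nonempty $S\subseteq I$. In that case $f$ can be chosen strongly convex.*

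*Proof.* Necessity follows from Theorem 1, applied to the sets $\nabla f_i(x)-c_i-\mathcal U_i$ at a point $x\in H(c)$.

For sufficiency, take $f_i(x)=\|x\|^2$ for $i\notin S$. If $\ell_S=0$, the same choice works for $i\in S$. Otherwise assume $0\in\mathcal U_i$ and $\|u_i\|\le r$ as before, and take a unit vector $e\in L_S$. Let $(\gamma_i)_{i\in S}$ be a Peano curve from $[0,1]$ onto the product of $|S|$ closed unit balls of $e^\perp$.

The data $\varphi(te)=t^2/2$ and $G_i(te)=te+\gamma_i(t)$, $t\in[0,1]$, satisfy

$$
\varphi(te)-\varphi(t'e)-\langle G_i(t'e),(t-t')e\rangle=(t-t')^2/2 .
$$

Apply Lemma 3 and add $\|x\|^2/2$. This gives strongly convex $C^1$ functions with $\nabla f_i(te)=2te+\gamma_i(t)$.

Since $|S|>\ell_S$, there are $a_i\in L_S$ with $\max_{i\in S}\langle a_i,h\rangle\ge(r+4)\|h\|$ on $L_S$. Suppose that $\|c_i+a_i\|<1$ for $i\in S$, and write $c_i+a_i=\sigma_ie+b_i$ with $b_i\perp e$. Choose $t$ with $\gamma_i(t)=b_i$ for all $i\in S$. Then

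$$
\nabla f_i(te)-c_i-u_i=a_i+(2t-\sigma_i)e-u_i
$$

lies in $L_S$, within $r+3$ of $a_i$. Gordan's alternative gives a weight in every scenario, so $te\in H(c)$. ∎

In the rest of this section $X$ is any Banach space. Counting equations and unknowns is no longer meaningful there. We recover a finite count from convexity, using a parametrization in the spirit of Minty [14]. It suffices to perturb finitely many coefficients, and these may be chosen arbitrarily.

**Theorem 6.** *Let all $f_i(\cdot,u_i)$ and $g_1,\dots,g_q$, where $q\ge0$, be convex and $C^{1,1}$ on $X$. Let $\Omega=\{x:g_j(x)\le0\ \ \forall j\}$ have a Slater point. Suppose that some countable $\mathcal U^0\subseteq\mathcal U$ gives a family of objective maps that is dense, for pointwise convergence, among those given by $\mathcal U$. Let $E\subseteq X^*$ be any subspace of finite dimension $N\ge2(p+q)-1$.*

*Then, for almost every $c\in E^p$, a point $\bar x\in\Omega$ belongs to $H(c)$ if and only if there is one $\lambda\in\Delta$ such that $\bar x$ minimizes $\sum\lambda_if_i^c(\cdot,u_i)$ on $\Omega$ for every $u\in\mathcal U$.*

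*Proof.* The "if" part is immediate. For the converse, fix a scenario $u$ and put

$$
F=(f_1(\cdot,u_1),\dots,f_p(\cdot,u_p),g_1,\dots,g_q).
$$

A weakly efficient point $x$ of $(P_u^c)$ minimizes a weighted sum with some $\lambda\in\Delta$. By the Slater condition there is $\alpha=(\lambda,\mu)\in\Delta\times\mathbb R^q_+$ with

$$
\sum_j\alpha_j\nabla F_j(x)=y,\tag{9}
$$

where $y=\sum\lambda_ic_i\in E$.

For an integer $k\ge1$, let $\Gamma_k(u)$ consist of the triples $(x,\alpha,y)\in X\times(\Delta\times[0,k]^q)\times E$ that satisfy (9) and, for all $j$ and all $\|h\|\le1/k$,

$$
\|\nabla F_j(x)\|\le k,\qquad F_j(x+h)\le F_j(x)+\langle\nabla F_j(x),h\rangle+k\|h\|^2 .
$$

Every triple obtained above lies in $\Gamma_k(u)$ for all large $k$.

Let $\pi x\in E^*$ be evaluation at $x$. Let $\Pi=\{\alpha\in\mathbb R^{p+q}:\alpha_1+\dots+\alpha_p=0\}$, and attach to each triple the vector $\theta=P_\Pi(\alpha-F(x))$. We claim that any two triples in $\Gamma_k(u)$ satisfy

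$$
\|\alpha-\alpha'\|+\|y-y'\|\le C_k\big(\|\theta-\theta'\|+\|\pi x-\pi x'\|\big).\tag{10}
$$

Put $\beta_j=\|\nabla F_j(x)-\nabla F_j(x')\|\le2k$ and

$$
D_j(x',x)=F_j(x')-F_j(x)-\langle\nabla F_j(x),x'-x\rangle\ge0 .
$$

Bound $F_j(x'+h)$ from below by the tangent at $x$ and from above by the quadratic estimate at $x'$. This gives

$$
\langle\nabla F_j(x)-\nabla F_j(x'),h\rangle-k\|h\|^2\le D_j(x',x)\qquad(\|h\|\le1/k).
$$

The supremum over $\|h\|=\beta_j/(2k^2)$ yields $D_j(x',x)\ge\beta_j^2/(4k^2)$. Next, (9) and $\alpha-\alpha'\in\Pi$ give the identity

$$
\|\alpha-\alpha'\|^2+\sum_j\alpha_jD_j(x',x)+\sum_j\alpha_j'D_j(x,x')=\langle\alpha-\alpha',\theta-\theta'\rangle+\langle y-y',x-x'\rangle .
$$

Since $y-y'\in E$, it follows that

$$
\|\alpha-\alpha'\|^2+\frac1{4k^2}\sum_j\alpha_j\beta_j^2\le\|\alpha-\alpha'\|\,\|\theta-\theta'\|+\|y-y'\|\,\|\pi x-\pi x'\|.\tag{11}
$$

On the other hand,

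$$
\|y-y'\|\le\sum_j\alpha_j\beta_j+k\sum_j|\alpha_j-\alpha_j'|,\qquad\Big(\sum_j\alpha_j\beta_j\Big)^2\le(1+qk)\sum_j\alpha_j\beta_j^2 .
$$

So the left side of (11) is at least a positive constant times $(\|\alpha-\alpha'\|+\|y-y'\|)^2$. This proves (10).

Now fix $u,\tilde u\in\mathcal U^0$ and $k$. Consider the quadruples $(\lambda,y,\tilde\lambda,\tilde y)$ that come from triples in $\Gamma_k(u)$ and $\Gamma_k(\tilde u)$ with the same point $x$. By (10), they depend in a Lipschitz way on $(\theta,\tilde\theta,\pi x)$. Hence they form a $(2(p+q-1)+N)$-rectifiable set.

If $\lambda\ne\tilde\lambda$, these two points of $\Delta$ are linearly independent. On the set where a given $2\times2$ minor is nonzero, the equations

$$
\sum\lambda_ic_i=y,\qquad\sum\tilde\lambda_ic_i=\tilde y
$$

express two components of $c$ as smooth functions of the quadruple and of the other $p-2$ components. The vectors $c$ arising in this way therefore form an $e$-rectifiable set, where

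$$
e=2(p+q-1)+N+(p-2)N<pN .
$$

This set is null in $E^p$. Discard the countable union of these sets over $u$, $\tilde u$, and $k$.

For any remaining $c$ and any $\bar x\in H(c)$, the weights of $\bar x$ in all scenarios of $\mathcal U^0$ coincide. Minimality for this common weighted sum is preserved under pointwise limits, so it holds for every $u\in\mathcal U$. ∎

The proof does not use the product structure of $\mathcal U$, so Theorem 6 also covers scenarios that couple the objectives.

**Corollary 3.** *Let $\Omega=X$, let the $f_i$ be convex and $C^{1,1}$, and let the uncertainty be linear with at least two points in each $\mathcal U_i$. For every subspace $E\subseteq X^*$ of dimension $2p-1$, we have $H(c)=\emptyset$ for almost every $c\in E^p$. The number $2p-1$ cannot be replaced by $2p-2$.*

*Proof.* Replace each $\mathcal U_i$ by a two-point subset, which can only enlarge $H(c)$. By Theorem 6, for almost every $c$, any $\bar x\in H(c)$ has one $\lambda\in\Delta$ with $\sum\lambda_i(\nabla f_i(\bar x)-c_i-u_i)=0$ for all $u$. Changing a single $u_i$ with $\lambda_i>0$ gives a contradiction.

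For sharpness, take $X=E=\mathbb R^{2p-2}$ and $\mathcal U_i=\{0,e\}$ with $e\ne0$. Then $\delta(\mathcal U)=0$, and Theorem 4 applies. ∎

## 5 High Robustness With Special Uncertain Sets

In this section $\Omega=\mathbb R^n$, and the uncertainty is linear and bounded.

### 5.1 Ellipsoidal And Ball Uncertain Sets

Let all $\mathcal U_i$ be ellipsoids or balls whose affine hulls are parallel to one $k$-dimensional subspace. Then $\ell_S=k$ for every $S$, so

$$
\delta(\mathcal U)=n-(k+1)(n+1-p)_+ .
$$

The equivalent conditions of Theorem 4 hold exactly when

$$
p\ge1+\frac{kn}{k+1}.
$$

The cases $k=0$ and $k=n$ recover the two extremes described in the introduction, and $k=1$ gives $p\ge n/2+1$.

Below the threshold, one might hope to settle for a point that is efficient in a positive proportion of the scenarios. This fails too, for uncertainty sets of any shape.

**Theorem 7.** *Let $f$ be $C^{1,1}$ and $\delta(\mathcal U)<0$. For almost every $c$, the following holds for all $x\in\mathbb R^n$ simultaneously. The scenarios in which $x$ is locally weakly efficient lie in a proper algebraic subset of $\prod_i\operatorname{aff}\mathcal U_i$. In particular, they have probability zero under every distribution with a density on this affine space.*

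*Proof.* By Theorem 2, $\Sigma_{\mathbb R^n}(c)=\emptyset$ for almost every $c$. Fix such a $c$ and any $x$. The Gram determinant of the vectors $\nabla f_i(x)-c_i-u_i$, $i\in I$, is a polynomial in $u$. It is nonzero at some $u\in\mathcal U$, and it vanishes whenever $x$ is locally weakly efficient. ∎

### 5.2 Polyhedral Uncertain Sets

A polytope and its vertex set give the same numbers $\ell_S$, and hence the same threshold. If $\mathcal U_i$ is a box whose nondegenerate coordinates form the set $J_i$, then $\ell_S=|\bigcup_{i\in S}J_i|$. Although (1) involves exponentially many sets $S$, it can be evaluated efficiently.

**Theorem 8.** *If each $\mathcal U_i$ is given as the convex hull of finitely many rational points, then $\delta(\mathcal U)$ can be computed in polynomial time.*

*Proof.* If $p\ge n+1$, then $\delta(\mathcal U)=n$. Otherwise we must minimize $a(S)b(S)$ over nonempty $S$, where $a(S)=\ell_S+1$ and $b(S)=n+1-|S|$ are integers in $[1,n+1]$.

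Let $S^*$ be optimal and put $t=a(S^*)/b(S^*)$. Any minimizer $S$ of $a+tb$ among nonempty sets satisfies

$$
2\sqrt{t\,a(S)b(S)}\le a(S)+tb(S)\le a(S^*)+tb(S^*)=2\sqrt{t\,a(S^*)b(S^*)},
$$

so it is optimal as well. The function $a+tb$ is submodular and is evaluated by a rank computation. It can be minimized in polynomial time over the sets containing a prescribed index [9]. It suffices to try all $p$ indices and the at most $(n+1)^2$ possible values of $t$. ∎
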